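# Lower bounds for irregular histograms on greedy grids

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayesian irregular histogram of Simensen, Christensen and Hjort has squared Hellinger risk of order at most $(\log n/n)^{2\alpha/(2\alpha+1)}$ at positive $\alpha$-Hölder densities. This guarantee concerns the exact posterior mode, whereas in practice the mode is sought among $q_n$ cut points preselected by a greedy search. We show that the preselection can cost a power of $n$. When the candidate cut points are the order statistics, we construct for each $\alpha\in(0,1]$ a single positive $\alpha$-Hölder density at which every histogram on the greedy grid has risk at least $n^{-\alpha/(\alpha+1)-o(1)}$ along a subsequence of sample sizes. This holds for every budget $q_n\le n^\gamma$ with $\gamma<1$. For fine regular and quantile grids, and budgets up to a small multiple of $(n/\log n)^{1/(2\alpha+1)}$, the worst-case risk is at least of order $q_n^{-\alpha(2\alpha+1)/(\alpha+1)}$. Under standard conditions on the prior, the Bayes histogram attains both exponents, and adding $q_n$ evenly spread grid points removes the loss caused by the greedy choice.

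## 1 Introduction

An irregular histogram lets the data decide where its bins begin and end. The price of this freedom is a search over exponentially many partitions. For additive criteria the search can be carried out by dynamic programming (Kanazawa, 1988), but the standard algorithm is cubic in the number of candidate cut points. Rozenholc et al. (2010) therefore proposed to shorten the list of candidates first. Cut points are added one at a time, each chosen to raise the likelihood as much as possible, and the dynamic program is run on the resulting grid.

Simensen et al. (2025) adopt this device for their Bayesian histogram. They prove that the histogram on the most probable partition converges at the minimax rate over Hölder classes, up to a logarithm. Their theorem is about the exact maximizer. For the greedy version they report that it is usually close to the exact one in the cases where both can be computed. It is natural to ask whether the theorem extends to the estimator that is actually computed, at least if the reduced grid is allowed to be large.

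The greedy search is a relative of CART and of binary segmentation, and several of its weaknesses are known from those settings. Rapid oscillations produce small split gains (Fryzlewicz, 2014; Klusowski, 2019). Splits driven by noise tend to fall near the ends of a cell (Breiman et al., 1984), which Cattaneo et al. (2022) turn into lower bounds on pointwise and uniform error. Tan et al. (2024) separate greedy from optimal trees in high dimensions. In the positive direction, Xu et al. (2026) obtain optimal pointwise rates for CART under a sufficient impurity decrease condition, and Sha et al. (2026) study a greedy density estimator based on local Bayes factors. These results do not settle our question. The loss here is integrated, the data are univariate, and the second stage may keep any subset of the greedy cuts. Moreover, a large budget forces the search to make many cuts on noise alone, and one might expect these to break up any region where signal has been overlooked.

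We show that this expectation is wrong. Suppose the order statistics are the candidates. For every budget $n^\gamma$ with $1/(2\alpha+1)\le\gamma<1$, the best exponent in a risk bound over $\alpha$-Hölder densities, valid for all large $n$, is $\alpha/(\alpha+1)$. Without the reduction it is $2\alpha/(2\alpha+1)$. For Lipschitz densities the exponent thus falls from $2/3$ to $1/2$, and a greedy grid of $n^{0.99}$ points gives no better exponent than one of $n^{1/3}$ points. For small budgets we also find the exact worst-case order on regular and quantile grids. The lower bounds apply to any rule for choosing a histogram on the greedy grid, and the matching upper bounds are for the Bayes histogram.

Section 2 defines the estimator and the search. Section 3 states the results and explains the main argument, and Section 4 discusses their scope. All proofs are in the appendix.

## 2 Histogram construction

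### 2.1 The Bayes histogram

Let $\boldsymbol x=(x_1,\dots,x_n)$ be an i.i.d. sample from a density $f_0$ on $[0,1]$. Let $\mathcal T_n=\{0=\tau_{n,0}<\dots<\tau_{n,k_n}=1\}$ be a grid. Bins are closed on the right, and $N(I)$ is the number of observations in $I$.

The prior of Simensen et al. (2025) first draws the number of bins $k$ from $p_n(k)$. It then draws a partition $\mathcal I=(I_1,\dots,I_k)$ uniformly among those with endpoints in $\mathcal T_n$, and finally bin probabilities $\boldsymbol\theta\sim\mathrm{Dir}(a_1,\dots,a_k)$. The $a_j$ may depend on $\mathcal I$. With $a=\sum_ja_j$ and $N_j=N(I_j)$,

$$
p_n(\mathcal I)=p_n(k)\binom{k_n-1}{k-1}^{-1},\qquad
p(\boldsymbol x\mid\mathcal I)=\frac{\Gamma(a)}{\Gamma(a+n)}\prod_{j=1}^k\frac{\Gamma(a_j+N_j)}{\Gamma(a_j)\,|I_j|^{N_j}} .
$$

For $\mathcal Q\subseteq\mathcal T_n$ containing $0$ and $1$, let $\widehat{\mathcal I}$ maximize $p_n(\mathcal I)p(\boldsymbol x\mid\mathcal I)$ over the partitions with endpoints in $\mathcal Q$. The Bayes histogram $\widehat f_{\mathcal Q}$ assigns probability $(a_j+N_j)/(a+n)$ to the $j$th bin of $\widehat{\mathcal I}$. The loss is $d_H^2(f,g)=\int(\sqrt f-\sqrt g)^2$.

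### 2.2 The greedy grid

Cutting a bin $I$ at an interior grid point into $I'$ and $I''$ raises the maximized log-likelihood by

$$
N(I')\log\frac{N(I')}{|I'|}+N(I'')\log\frac{N(I'')}{|I''|}-N(I)\log\frac{N(I)}{|I|}.
$$

We call this the *gain* of the cut. The gain of a bin is that of its best cut, and is zero if the bin has no interior grid point.

The search of Rozenholc et al. (2010) starts from a single bin and repeatedly makes the best cut in the bin of largest gain. It stops when there are $q_n\le k_n$ bins. We write $\mathcal Q_n$ for the set of their endpoints and call $q_n$ the *budget*. The dynamic program then takes $O(q_n^3)$ operations, which is linear in $n$ when $q_n\asymp n^{1/3}$.

Our lower bounds are stated for

$$
\mathrm{Err}(f_0,\mathcal Q_n)=\inf\big\{d_H^2(f_0,f): f\text{ is a histogram with endpoints in }\mathcal Q_n\big\}.
$$

They therefore hold for every prior, and equally for penalized likelihood or cross-validation in the second stage.

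## 3 Asymptotic results

Fix $\alpha\in(0,1]$ and $C_0>0$. Let $\mathcal H_\alpha$ be the class of densities with $1/2\le f\le2$ and $|f(x)-f(y)|\le C_0|x-y|^\alpha$. Its minimax risk is of order $n^{-2\alpha/(2\alpha+1)}$ (see Massart, 2007, Chapter 7). We use the following conditions.

- (i) We have $n^{1-o(1)}\le k_n=O(n)$. Either $\mathcal T_n$ is deterministic with all cell widths within a constant factor of $1/k_n$, or it is the quantile grid $\tau_{n,j}=x_{(\lceil jn/k_n\rceil)}$, $0<j<k_n\le n$.
- (ii) There are positive constants such that $D_1e^{-d_1k\log k}\le p_n(k)\le D_2e^{-d_2k\log k}$ for $k\le k_n$.
- (iii) There are positive constants such that $\sigma_0\min(1/k,|I_j|)\le a_j\le\Sigma$.

These include the conditions of Theorem 2 in Simensen et al. (2025), and also allow the data-based grids proposed there. We call the quantile grid with $k_n=n$ the *order statistic grid*.

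### 3.1 Convergence rate

We first record what the greedy grid does guarantee. Let $\mathcal Q_n^+$ be $\mathcal Q_n$ together with the points $\tau_{n,\lceil jk_n/q_n\rceil}$, $0<j<q_n$.

**Theorem 1.** *Assume (i)–(iii) and put $\zeta_n=q_n^{-(2\alpha+1)}+\log(n)/n$. Then*

$$
\sup_{f_0\in\mathcal H_\alpha}\mathbb E\,d_H^2\big(f_0,\widehat f_{\mathcal Q_n}\big)=O\big(\zeta_n^{\alpha/(\alpha+1)}\big),
\qquad
\sup_{f_0\in\mathcal H_\alpha}\mathbb E\,d_H^2\big(f_0,\widehat f_{\mathcal Q_n^+}\big)=O\big(\zeta_n^{2\alpha/(2\alpha+1)}\big).
$$

The proof is in Section A.2. The second bound recovers the rate of Simensen et al. (2025) as soon as $q_n$ is at least of order $(n/\log n)^{1/(2\alpha+1)}$. With $q_n=k_n$ it also gives that rate for the exact maximizer on quantile grids. The losses below are therefore due to the greedy search alone.

### 3.2 Lower bounds

For small budgets, the first bound of Theorem 1 is sharp up to a constant.

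**Theorem 2.** *Assume (i). There is a constant $c>0$ such that, if $q_n\le c(n/\log n)^{1/(2\alpha+1)}$, then for some densities $f_n\in\mathcal H_\alpha$,*

$$
\mathrm{Err}(f_n,\mathcal Q_n)\ge c\,q_n^{-\alpha(2\alpha+1)/(\alpha+1)}
$$

*with probability $1-O(1/n)$ under $f_n$.*

The example, given in Section A.3, has two oscillating parts. A fine oscillation next to the boundary absorbs the whole budget, while a much larger one in the interior is never cut. This construction cannot handle large budgets. The proof of Theorem 1 shows that the largest gain falls to $O(\log n)$ within $O((n/\log n)^{1/(2\alpha+1)})$ cuts, and at that level the noise can no longer be ignored. Our main result covers this regime.

**Theorem 3.** *Let $\mathcal T_n$ be the order statistic grid. There are a density $f_0\in\mathcal H_\alpha$ and sample sizes $n_1<n_2<\cdots$ such that, for every $\gamma<1$ and every budget $q_n\le n^\gamma$,*

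$$
\mathbb E\,\mathrm{Err}(f_0,\mathcal Q_n)\ge n^{-\alpha/(\alpha+1)-o(1)}\qquad\text{along } n=n_r,\ r\to\infty .
$$

Theorems 1–3 and the minimax lower bound give the exponent for every polynomial budget.

**Corollary 1.** *Let $\mathcal T_n$ be the order statistic grid, assume (ii) and (iii), and let $q_n=\lfloor n^\gamma\rfloor$. Then*

$$
-\limsup_{n\to\infty}\frac{\log\sup_{f_0\in\mathcal H_\alpha}\mathbb E\,d_H^2(f_0,\widehat f_{\mathcal Q_n})}{\log n}=
\begin{cases}
\gamma\alpha(2\alpha+1)/(\alpha+1), & 0<\gamma<1/(2\alpha+1),\\
\alpha/(\alpha+1), & 1/(2\alpha+1)\le\gamma<1,\\
2\alpha/(2\alpha+1), & \gamma=1 .
\end{cases}
$$

The exponent jumps at $\gamma=1$. Thus any polynomial reduction of this grid by the greedy search costs a power of $n$ in the risk bound.

The proof of Theorem 3, in Section A.1, studies the search on uniform data. The search always attacks the bin of largest gain, so a bin of small gain must wait until all other gains are equally small. This resembles invasion percolation (Chayes et al., 1985), and suggests looking for a critical level of the gain. We define such a level as a median and never compute it. There are three steps.

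1. A certain local pattern in the data, which we call a trap, forces prescribed intervals to appear in the tree of splits, whatever the data outside the pattern. Traps have probability $n^{-o(1)}$, and they allow us to compare the search at different scales.
2. Pushing all gains slightly below the critical level then takes nearly $n$ cuts.
3. By the Brunn–Minkowski inequality, a very long bin has gain slightly below that level with probability only a small power of $1/n$. Its gain stays there when its central observations are moved by almost $n^{-1/2}$.

An oscillation of period $b$ and amplitude $b^\alpha$ moves the observations by about $b^{1+\alpha}$. It can therefore be hidden in the waiting bin when $b^{1+\alpha}\approx n^{-1/2}$, and it then contributes a loss of about $b^{2\alpha}\approx n^{-\alpha/(\alpha+1)}$.

## 4 Discussion

The rate of the exact Bayes histogram does not carry over to its greedy approximation. On the order statistic grid, no polynomially reduced budget repairs this. Adding evenly spread candidates does, at the cost of doubling the reduced grid, provided the budget is at least of order $(n/\log n)^{1/(2\alpha+1)}$.

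Theorem 3 has three restrictions. It holds along a subsequence, because the critical levels at different scales are compared by a pigeonhole argument. It concerns the risk, and the bad event is only shown to have probability $n^{-o(1)}$. Finally, it is proved for the order statistic grid. That grid has spacings with a log-concave law whose local shape does not depend on $n$, and we use both properties. For regular grids and coarser quantile grids, we have not determined the rate at budgets beyond those of Theorem 2.

The results are asymptotic and concern unfavourable densities. They are compatible with the good behaviour of the greedy search in the simulations of Simensen et al. (2025).

## Appendix A: Proofs

The letters $c,C$ denote positive constants that may change from line to line. In Section A.1 they are absolute. Afterwards they may depend on $\alpha$, $C_0$ and the constants in (i)–(iii).

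Both examples use the same perturbation. Let $\kappa=\min\{1/2,C_0/(4\pi)\}$. For an interval $J$ and a number $b$ with $|J|/b\in\mathbb N$, put

$$
\varphi_{J,b}(x)=\kappa b^\alpha\sin\{2\pi(x-\inf J)/b\}\,\mathbb 1_J(x).
$$

Its primitive vanishes outside $J$ and is bounded by $b^{1+\alpha}$. If $f_0-1$ is a sum of such functions with non-overlapping supports, then $f_0\in\mathcal H_\alpha$. Since $f_0\le2$, the variance of $\sqrt{f_0}$ over $J$ is at least one eighth of that of $f_0$. Hence

$$
\mathrm{Err}(f_0,\mathcal Q)\ge\kappa^2|J|\,b^{2\alpha}/16\quad\text{if $\mathcal Q$ has no point in the interior of $J$.}\tag{1}
$$

### A.1 Large budgets

A *path* is a strictly increasing sequence $S$ indexed by an integer interval. The *length* of $[i,j]$ is $j-i$. For the order statistic grid we take $S_t=\tau_{n,t}$, so that the bin $(S_i,S_j]$ contains $j-i$ observations. Put

$$
\mu(i,j)=\frac{S_j-S_i}{j-i},\qquad\psi(r)=r-1-\log r,\qquad D_\sigma(i,j)=(j-i)\,\psi\big(\mu(i,j)/\sigma\big),
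$$

with $D_\sigma(i,i)=0$. For every $\sigma>0$, the gain from cutting $[i,j]$ at $t$ is

$$
g_{ij}(t)=D_\sigma(i,t)+D_\sigma(t,j)-D_\sigma(i,j)=(j-i)\,\mathrm{kl}\Big(\frac{t-i}{j-i},\frac{S_t-S_i}{S_j-S_i}\Big),\tag{2}
$$

where $\mathrm{kl}$ is the binary relative entropy.

Given the endpoints, the gain is a convex function of the point $(t,S_t)$. It is strictly convex in $S_t$ and vanishes on the chord. If $[i,j]$ has gain at most $y$ and $\mu=\mu(i,j)$, then (2) and Pinsker's inequality give

$$
D_\mu(i,t)\le y,\qquad D_\mu(t,j)\le y,\qquad|S_t-S_i-\mu(t-i)|\le\mu\sqrt{(j-i)y/2}.\tag{3}
$$

Splitting a path recursively at best cuts produces a tree of intervals, which we call its *nodes*. Ties have probability zero. Every bin of the greedy search is a node. The subtree below a node depends only on the *shape* of the path there, that is, on the path up to increasing affine maps of its values.

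**Lemma A.1.** *Let $t$ be a best cut of $[i,j]$, with positive gain.*

*(a) On $[i,j]$, the path lies weakly above, or weakly below, some line through $(t,S_t)$.*

*(b) If $s_1,s_2\in(t,j]$ and $\mu(t,s_1)\ge\sigma\ge\mu(t,s_2)$, then $D_\sigma(i,t)\ge\min\{D_\sigma(i,s_1),D_\sigma(i,s_2)\}$. The mirror statement holds for $s_1,s_2\in[i,t)$.*

**Proof.** All points of the path lie in the sublevel set of the convex function (2) through $(t,S_t)$. The derivative of that function in $S_t$ is nonzero off the chord, so the tangent line proves (a).

For (b), note that

$$
D_\sigma(u,v)=\max_{\lambda>0}\big\{(v-u)\log\lambda-(\lambda-1)(S_v-S_u)/\sigma\big\},
$$

and that the expression in braces is additive over intervals. Let $\lambda$ be the maximizer for $[t,j]$. Choose $s\in\{s_1,s_2\}$ with $(\lambda-1)(\mu(t,s)-\sigma)\ge0$. As $\log\lambda\le\lambda-1$, the expression for $[t,s]$ is nonpositive, so $D_\sigma(s,j)\ge D_\sigma(t,j)$. With $g_{ij}(j)=0$, we obtain

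$$
0\ge g_{ij}(s)-g_{ij}(t)\ge D_\sigma(i,s)-D_\sigma(i,t).\qquad\square
$$

For a large integer $M$ put $\Lambda=\log\log M$ and $h=\Lambda^2/\sqrt M$. A path is an *excursion* if all its interior points lie strictly below its chord. An *$M$-block* is an excursion with length in $[M,2M]$ and gain at most $\Lambda^3$. An *$M$-trap* consists of six consecutive $M$-blocks $B_k=[v_{k-1},v_k]$, $1\le k\le6$, whose slopes $\mu_k=\mu(v_{k-1},v_k)$ satisfy

$$
1+h\le\mu_k/\mu_{k+1}\le1+5h,\qquad 1\le k\le5 .
$$

**Lemma A.2.** *Let $M$ be large. In any path containing an $M$-trap, $B_3$ and $B_4$ are nodes. Every node $[v_3,j]$ with $j>v_4$ has gain greater than $\Lambda^3$.*

**Proof.** Rescale so that $\mu_6=1$. Then $\mu_k=1+O(h)$ and $\mu_k-\mu_{k+1}\ge h$. Let $\Pi$ be the concave polygon through the points $(v_k,S_{v_k})$. By (3), we have $\Pi-\Delta\le S\le\Pi$ on $[v_0,v_6]$, where $\Delta=2\sqrt{M\Lambda^3}$.

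We claim that a node $[i,j]$ containing two consecutive blocks is not cut in the interior of any $B_k\subseteq[i,j]$ with $2\le k\le5$. Suppose its cut $t$ lies there. Since $S_t$ is strictly below the chord of $B_k$, the path must lie above the line in Lemma A.1(a). So $S_t$ is weakly below every chord within $[i,j]$ that spans $t$.

Let $i'=\max(i,v_0)$ and $j'=\min(j,v_6)$, and let $\Phi$ be $\Pi$ minus its chord over $[i',j']$. The last observation gives $\Phi(t)\le\Delta$. On the other hand, $\Phi$ is concave, vanishes at $i'$ and $j'$, and is at least $hM/2$ at the common endpoint of the two consecutive blocks. As $j'-i'\le12M$,

$$
\min(t-i',\,j'-t)\le d:=24\Delta/h=48M/\sqrt\Lambda=o(M).
$$

Since $v_1<t<v_5$, either $t-i\le d$ or $j-t\le d$.

Suppose $t-i\le d$. The node does not contain $B_{k-1}$, so it contains $B_k\cup B_{k+1}$. Take $s_1=v_k$, $s_2=v_{k+1}$ and $\sigma=\mu_k-h/6$. For $s\in\{s_1,s_2\}$, both $\mu(i,s)$ and $\mu(t,s)$ differ from $\mu(v_{k-1},s)$ by $O((\Delta+dh)/M)=o(h)$. Also $\mu(v_{k-1},s_2)\le\mu_k-h/3$. Hence $\mu(t,s_1)\ge\sigma\ge\mu(t,s_2)$, and $D_\sigma(i,s)\ge cMh^2=c\Lambda^4$ for both values of $s$.

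Gains are nonnegative, so $D_\sigma(i,t)\le D_\sigma(i,v_{k-1})+D_\sigma(v_{k-1},t)$. Each of these two intervals is an end piece of a block. If the piece has length $l\le d$ and increment $z$, and the block has slope $\mu$, then (3) gives

$$
D_\sigma=D_\mu+l\,\psi(\mu/\sigma)+(z/\mu-l)(\mu/\sigma-1)\le\Lambda^3+O(dh^2+\Delta h)=O(\Lambda^{7/2}).
$$

This contradicts Lemma A.1(b). If $j-t\le d$, the same calculation applies with $s_1=v_{k-2}$, $s_2=v_{k-1}$, $\sigma=\mu_k+h/6$ and the mirror statement. The claim follows.

Now let $k\in\{3,4\}$. Consider the property of a node that its left end is $v_{k-1}$ or at most $v_{k-2}$, and its right end is $v_k$ or at least $v_{k+1}$. The root has this property. By the claim, any node other than $B_k$ with the property has a child with the property. So $B_k$ is a node, and all its ancestors have the property.

In particular, a node $[v_3,j]$ with $j>v_4$ has $j\ge v_5$. With $\sigma=\mu(v_3,j)$, its gain is at least $\max\{D_\sigma(v_3,v_4),D_\sigma(v_3,v_5)\}$. The slopes of these two intervals have ratio at least $1+h/4$, so the maximum is at least $cMh^2>\Lambda^3$. $\square$

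We turn to random paths with independent standard exponential spacings. Shapes over non-overlapping intervals are independent of each other and of the total increments over those intervals. The *normalized* path of length $l$, rescaled so that $S_0=0$ and $S_l=l$, is uniform on a simplex. It has the law of the original path conditioned on $S_l=l$. We use three standard facts.

- **(F1)** A sum of $p$ spacings has density at most $p^{-1/2}$, and density at least $cp^{-1/2}$ at $p$. Hence any set of at most $2l/3$ spacings of the normalized path has joint density at most $C$ times that of independent exponentials.
- **(F2)** Almost surely, exactly one cyclic shift of the spacings gives an excursion (Spitzer, 1956). So a path of length $l$ is an excursion with probability $1/l$, independently of any cyclically invariant event.
- **(F3)** Let $Z$ be a random walk from $0$ with i.i.d. centred steps of finite positive variance, and let $T=\min\{s\ge1:Z_s\le0\}$. Then $P(T>m)\ge c/\sqrt m$, and $P(\min_{s\le m}Z_s\ge-z)\le C(1+z)/\sqrt m$ for $z\ge0$, with constants depending on the step law (Feller, 1971, Section XII.7; Kozlov, 1976).

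We apply (F3) only to steps $1-E$ and $E-1$, where $E$ is standard exponential. For these walks, the overshoot at a first passage is either at most $1$, or standard exponential and independent of the past.

**Lemma A.3.** *For large $M$ and $M\le l\le2M$, a random path of length $l$ is an $M$-block with probability at least $1/(2l)$.*

**Proof.** For either walk, $\lambda\ge1$ and $1\le r\le m/2$, we have

$$
P\Big(T>m,\ \max_{s\le r}Z_s\ge\lambda\sqrt r\Big)\le C\lambda e^{-\lambda/2}/\sqrt m.\tag{4}
$$

Indeed, optional stopping shows that the walk reaches $\sqrt r$ before $T$ with probability at most $1/\sqrt r$. Doob's inequality for $\exp\{Z_s/(2\sqrt r)\}$ shows that it then reaches $\lambda\sqrt r$ within $r$ steps with probability at most $Ce^{-\lambda/2}$. By (F3), it then stays positive for $m/2$ further steps with probability at most $C\lambda\sqrt{r/m}$.

Normalize the path and put $Z_s=s-S_s$ and $\tilde s=\min(s,l-s)$. On an excursion, $Z$ is positive for $m=\lfloor l/3\rfloor$ steps from each end. Use (F1), with (4) at one end and (F3) at the other. Take $\lambda=4\Lambda$ and sum over dyadic $r\le l/8$. Given an excursion, this shows that with probability $1-o(1)$ we have $Z_s\le8\Lambda\sqrt{\tilde s}$ whenever $\tilde s\le l/16$.

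The range of $Z$ is cyclically invariant and is $O_P(\sqrt l)$, so (F2) extends this bound to all $s$. Applying (F1), and (F3) after the first step, also gives $P(S_1<1/\Lambda\mid\text{excursion})\le C/\Lambda$.

Outside these exceptional events, $\mu(0,s)\ge c\Lambda^{-3}$ and $\mu(s,l)\ge1$ for all $s$. For $r\ge c\Lambda^{-3}$ we have $\psi(r)\le C(r-1)^2\log\Lambda$. So (2) with $\sigma=1$ bounds the gain by $C\Lambda^2\log\Lambda\le\Lambda^3$. $\square$

Sum the laws of the shapes of lengths $M,\dots,2M$, and restrict the sum to $M$-blocks. By (F2) and Lemma A.3, this measure has total mass in $[1/4,1]$. Let $\nu_M$ be its normalization. The next argument is modelled on the decomposition of a walk into excursions below its concave majorant (see Abramson and Pitman, 2011).

**Lemma A.4.** *Let $M$ be large and let $\mathcal A_3,\mathcal A_4$ be sets of $M$-block shapes. A random path of length $15M$ contains an $M$-trap with $B_3\in\mathcal A_3$ and $B_4\in\mathcal A_4$ with probability at least $e^{-C\Lambda^4}\nu_M(\mathcal A_3)\nu_M(\mathcal A_4)$.*

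**Proof.** Put $\sigma_k=1-3kh$ for $0\le k\le7$. Let $v=(v_0,\dots,v_6)$ have $v_0$ and all successive differences in $[M,2M]$. Let $E_v$ be the event that:

- each $B_k$ is an $M$-block, $B_3\in\mathcal A_3$, $B_4\in\mathcal A_4$, and $|\mu_k-\sigma_k|\le h/2$ for $1\le k\le6$;
- before $v_0$, the path is strictly below the line of slope $\sigma_0$ through $(v_0,S_{v_0})$;
- after $v_6$, it is strictly below the line of slope $\sigma_7$ through $(v_6,S_{v_6})$.

On $E_v$ the blocks form a trap. Moreover, $v_0,\dots,v_6$ are exactly the indices that maximize $S_t-\sigma t$ for some $\sigma\in[\sigma_7,\sigma_0]$. The events $E_v$ are therefore disjoint.

Each condition on $\mu_k$ has probability at least $e^{-C\Lambda^4}$, by Stirling's formula for the gamma density. The condition before $v_0$ has probability at least $c/\sqrt M$ by (F3).

Let $m=15M-v_6$, and suppose for the moment that the last $m$ spacings have mean $\sigma_7$. Optional stopping gives $\mathbb E(Z_m;T>m)\le1$. By (F3) and Markov's inequality, with probability at least $c/\sqrt M$ the last condition holds and these spacings sum to at least $\sigma_7m-Mh$. On that event, the likelihood ratio of mean $1$ to mean $\sigma_7$ is at least $e^{-C\Lambda^4}$.

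Multiply these independent contributions and sum over $v$. The choices of $v_0$ cancel the factor $1/M$. The sums over the six lengths give at least $4^{-6}\nu_M(\mathcal A_3)\nu_M(\mathcal A_4)$. $\square$

Fix $\eta\in(0,1/10]$. From now on, "large" and $o(1)$ may depend on $\eta$. For an $M$-block, let $Y$ be the smallest gain among its nodes of length at least $M^{1-\eta}$. Our critical level $y_M$ is a median of $Y$ under $\nu_M$, so that

$$
\nu_M(Y\le y_M)\ge\tfrac12,\qquad\nu_M(Y\ge y_M)\ge\tfrac12,\qquad0<y_M\le(\log\log M)^3.\tag{5}
$$

**Lemma A.5.** *Let $M$ be large, and suppose that $y<y_m$ for all integers $m\in[M^\eta,M]$. With $\nu_M$-probability at least $1/4$, every partition of the block into nodes of gain at most $y$ has at least $M^{1-2\eta}$ parts.*

**Proof.** Let $M_0=M$ and $M_{r+1}=\lceil M_r^{1-\eta}\rceil$. Let $r_*$ be the last index with $M_{r_*}\ge M^\eta$. It is bounded in terms of $\eta$. Put

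$$
p=e^{-C\Lambda^4}/4,\qquad W_r=\lfloor M_r/(15M_{r+1})\rfloor,\qquad b_{r_*}=1,\qquad b_r=b_{r+1}\,pW_r/2,
$$

with $C$ from Lemma A.4. Call an $M_r$-block *costly* if each of its partitions into nodes of gain at most $y$ has at least $b_r$ parts. We show by downward induction that $\nu_{M_r}(\text{costly})\ge1/4$. This is trivial for $r=r_*$.

A random path of length at least $M_r$ contains $W_r$ non-overlapping windows of length $15M_{r+1}$. Independently, each contains an $M_{r+1}$-trap with costly third block with probability at least $p$. So fewer than $pW_r/2$ of them do with probability at most $e^{-pW_r/8}$. Under $\nu_{M_r}$ this bound is multiplied by at most $4(M_r+1)$. It remains $o(1)$, since $pW_r\ge M^{\eta^2/2}$.

Thus, with probability at least $1/2-o(1)$, the block has $pW_r/2$ or more such traps and also has $Y>y$. All its nodes of gain at most $y$ are then shorter than $M_{r+1}$. By Lemma A.2 each costly third block is a node, so it is a union of at least $b_{r+1}$ parts of the partition. This completes the induction.

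Finally, $b_0\ge M^{1-o(1)}/M_{r_*}$ and $M_{r_*}\le M^{\eta/(1-\eta)}$, so $b_0\ge M^{1-2\eta}$. $\square$

The next lemma says that halving a corridor of polynomial probability leaves a corridor of polynomial probability. It is a small deviation estimate of the type in Mogul'skii (1974).

**Lemma A.6.** *Let $X_s=S_s-s$ for a normalized random path of large length $l$. Let $L$ be a convex and $U$ a concave sequence on $\{0,\dots,l\}$, both zero at the ends, with $P(L\le X\le U)\ge l^{-4}$. There are $\rho_1,\dots,\rho_{l-1}>0$, with $\rho_s\ge c\sqrt{l/\log l}$ for $l/4\le s\le3l/4$, such that*

$$
P\big(L_s/2+\rho_s\le X_s\le U_s/2-\rho_s\ \text{ for }0<s<l\big)\ge l^{-C}.
$$

**Proof.** Write $\mathcal E(w)=\sum_{0<s<l}\log(1+w_s^{-2})$. We first show that $\mathcal E(U-L)\le C\log l$.

By (F1), we may treat the first half of the spacings as independent. For dyadic $r$, consider the $r'$ indices with $r\le s<2r$ and $s\le l/2$. By concavity, the width of the corridor there is within a factor $2$ of $\omega=U_r-L_r$. Inspect the walk every $p=\lceil16\omega^2\rceil$ steps. By (F1), the conditional probability of remaining in the corridor over this range is at most

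$$
\min(1/2,2\omega)^{\lfloor r'/p\rfloor}\le2\exp\{-cr'\log(1+\omega^{-2})\}.
$$

Multiply over $r$ and compare with $l^{-4}$. This bounds the first half of the sum, and the second half is symmetric.

Now let $\tilde s=\min(s,l-s)$, and put

$$
L^*_s=\max(L_s,-\sqrt{\tilde s}/4),\quad U^*_s=\min(U_s,\sqrt{\tilde s}/4),\quad w=U^*-L^*,\quad m=(L^*+U^*)/4,\quad\rho=w/8 .
$$

Then $w$ is concave, $w_s\le\sqrt{\tilde s}/2$, and $\mathcal E(w)\le C\log l$. The last bound gives $\max w\ge c\sqrt{l/\log l}$, and concavity gives the claim about $\rho$. Convexity of $L^*$ and concavity of $U^*$ give $|m_{s+1}-m_s|\le w_s/(4\tilde s)$. It suffices to bound from below the probability that $|X_s-m_s|\le w_s/8$ for all $s$.

Consider first independent spacings. We have $|X_1-m_1|\le w_1/32$ with probability at least $cw_1$. Suppose that $s\le l-2$ and that $e=X_s-m_s$ satisfies $|e|\le w_s/32$. Put $p=\lceil w_s^2\rceil$. Then $p\le\min\{s,(l-s)/2\}$, so $w$ is within a factor $2$ of $w_s$ on $[s,s+p]$. Require that

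$$
|X_{s+t}-m_{s+t}-e(1-t/p)|\le w_s/64,\qquad1\le t\le p .
$$

This keeps the walk in the tube and restores the starting condition at $s+p$.

The curve to be followed has increments at most $\min(1/4,C/\sqrt p)$ in absolute value. For $p=1$, the requirement has probability at least $cw_s$. For $p\ge2$ we have $w_s\ge\sqrt{p/2}$, and the probability is at least $c$. For bounded $p$ this follows from the positivity of the exponential density. For large $p$ it follows from Donsker's theorem, since the rescaled curves lie in a compact set of Lipschitz functions.

In every case the stage has probability at least $\exp\{-C\sum_{t=s}^{s+p-1}\log(1+w_t^{-2})\}$. The walk therefore stays in the tube up to time $l-1$ with probability at least $e^{-C\mathcal E(w)}\ge l^{-C}$. The last spacing needed for $X_l=0$ then lies in $[3/4,5/4]$, where its density exceeds $e^{-2}$. Since $S_l$ has density at most $1$, conditioning on $X_l=0$ preserves the bound. $\square$

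Call an $M$-block of slope $\mu$ *sheltering* if it has a node $[i,j]$ of length at least $M^{1-\eta}$ with the following property. Take any path obtained by moving the points with indices in the middle half of $[i,j]$ by at most $\mu M^{1/2-\eta}$. Then that path is again an $M$-block, and has $[i,j]$ as a node of gain at most $(1-\eta/2)y_M$.

**Lemma A.7.** *For large $M$, we have $\nu_M(\text{sheltering})\ge M^{-C\eta}$.*

**Proof.** Let $l\in[M,2M]$ and $0\le i<j\le l$, with $j-i\ge M^{1-\eta}$. Let $A_{lij}$ be the event that the normalized path of length $l$ is an $M$-block, that $[i,j]$ is a node of gain at most $y_M$, and that all its proper ancestors have gain greater than $y_M$. By (5), $\sum_{l,i,j}P(A_{lij})\ge1/8$. The nodes singled out in this way do not overlap, so a block belongs to at most $2M^\eta$ of these events.

Condition on the points with indices outside $(i,j)$, and let $p$ be the conditional probability of $A_{lij}$. Configurations with $p<(j-i)^{-4}$ or $\mu(i,j)<1/2$ contribute at most

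$$
CM^3\big(M^{-4(1-\eta)}+e^{-cM^{1-\eta}}\big)=o(1)
$$

to the sum. We discard them.

The outside points determine the proper ancestors of $[i,j]$ on $A_{lij}$, together with their cuts and gains. To find them, start at the root and repeatedly take the best cut outside $(i,j)$. Up to a null set, $A_{lij}$ is therefore the event that each point $(t,S_t)$, $i<t<j$, satisfies three requirements:

- it lies below the chord of the block;
- as a cut of $[i,j]$, it has gain at most $y_M$;
- as a cut of any proper ancestor, it has gain at most that of the cut already determined.

These requirements define a convex planar set whose closure contains $(i,S_i)$ and $(j,S_j)$. In the coordinates $X_s=(S_{i+s}-S_i)/\mu(i,j)-s$, they define a corridor $L\le X\le U$ as in Lemma A.6. By strict convexity, a path strictly inside the corridor satisfies all three requirements strictly.

The conditional law of $X$ is uniform on a simplex. Let $K$ be the part of the simplex in the corridor, and let $K_0$ be the part in the smaller corridor of Lemma A.6. The Brunn–Minkowski inequality gives

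$$
P\big((1-\eta)K+\eta K_0\big)\ge P(K)^{1-\eta}P(K_0)^\eta\ge p\,(2M)^{-C\eta}.
$$

Every $X$ in this set satisfies

$$
(1-\eta/2)L_s+\eta\rho_s\le X_s\le(1-\eta/2)U_s-\eta\rho_s .
$$

A permitted move changes $X_s$ only in the middle half, and there by at most $2M^{1/2-\eta}<\eta\rho_s$. The moved path is thus strictly between $(1-\eta/2)L$ and $(1-\eta/2)U$, and so belongs to $A_{lij}$. The gain is convex and vanishes on the chord, so $[i,j]$ now has gain at most $(1-\eta/2)y_M$.

Integrate over the outside points, sum over $l,i,j$, and divide by the multiplicity $2M^\eta$. $\square$

**Proof of Theorem 3.** We first show that there are infinitely many $M$ such that

$$
y:=(1-\eta/2)y_M<y_m\quad\text{for all }m\in[M^\eta,M].\tag{6}
$$

Otherwise, from every $M$ above some large $M_*$ we could pass to an $m\in[M^\eta,M)$ with $y_m\le(1-\eta/2)y_M$. It takes at least $(\log\log M-\log\log M_*)/\log(1/\eta)$ such steps to reach the finite set $[M_*^\eta,M_*]$, on which $y_m$ is positive. So $y_M$ would grow at least like a positive power of $\log M$, contradicting (5).

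Fix an interval $R\subset(0,1/2]$. Take a large $M$ satisfying (6), and put $n=\lceil30M/|R|\rceil$. Let $u_1,\dots,u_n$ be independent and uniform. Consider the window of $15M$ spacings of their order statistics that starts at index $\lceil n(\inf R+|R|/4)\rceil$. Its shape is that of a random path.

By Lemmas A.4, A.5 and A.7, with probability at least $M^{-C\eta}$ the window contains a trap in which $B_3$ is sheltering and $B_4$ has the property in Lemma A.5. By Chernoff bounds, outside an event of probability at most $e^{-\sqrt M}$, the window lies in $R$ and each of its subintervals of length at least $M^{1-\eta}/3$ has slope at least $1/(2n)$.

Divide $R$ into $\lceil M^{2\eta}\rceil$ equal cells. The middle half of the sheltered node spans a distance at least $M^{1-\eta}/(6n)$, so it covers one of the cells. Hence there is a deterministic cell $J$ such that, with probability at least $M^{-C\eta}$, all of the above holds and $J$ is covered. Call this event $G$.

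Let $b$ be the largest number with $|J|/b\in\mathbb N$ and $b^{1+\alpha}\le M^{-1/2-2\eta}$. Since $b=o(|J|)$, this inequality is asymptotically an equality. Let $f_0\in\mathcal H_\alpha$ be any density that equals $1+\varphi_{J,b}$ on $R$ and whose distribution function $F_0$ fixes the endpoints of $R$. Generate the sample as $x_i=F_0^{-1}(u_i)$.

On $G$, the only points of the window that move are those in $J$. They move by at most $b^{1+\alpha}\le M^{1/2-\eta}/(2n)$. So the sample still contains the trap, $B_4$ is unchanged, and the sheltered node has gain at most $y$. By Lemma A.2, it is a node of the whole sample, whatever $f_0$ is outside $R$.

Suppose the search makes a cut inside $J$. Then it must at some time split the sheltered node. At that time all current bins have gain at most $y$, and $v_3$ is already an endpoint. By Lemma A.2, no current bin properly contains $B_4$. So $B_4$ is a union of current bins, of which there must be at least $M^{1-2\eta}$. This is impossible if $q_n\le n^{1-3\eta}$ and $M$ is large. By (1),

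$$
\mathbb E\,\mathrm{Err}(f_0,\mathcal Q_n)\ge P(G)\,\kappa^2|J|\,b^{2\alpha}/16\ge n^{-\alpha/(\alpha+1)-C\eta}\qquad\text{whenever }q_n\le n^{1-3\eta}.\tag{7}
$$

Apply this construction with $R_r=[2^{-r-1},2^{-r}]$ and $\eta_r=1/(r+10)$, choosing the sample sizes $n_r$ to be increasing. The density $f_0=1+\sum_{r\ge1}\varphi_{J_r,b_r}$ belongs to $\mathcal H_\alpha$ and satisfies (7) for every $r$. Since $C$ is absolute and $\gamma<1-3\eta_r$ for large $r$, the theorem follows. $\square$

### A.2 Convergence rate

For an interval $I$, let $f_I$ be the average of $f_0$ over $I$. Put

$$
K(I)=\int_If_0\log(f_0/f_I)\asymp\int_I(f_0-f_I)^2,\qquad\mathrm{dev}(N,\lambda)=N\log(N/\lambda)-N+\lambda\ge(\sqrt N-\sqrt\lambda)^2 .
$$

For a partition, write $K(\mathcal I)=\sum_jK(I_j)$.

**Lemma A.8.** *Assume (i). Uniformly in $f_0\in\mathcal H_\alpha$, there is an event $\Omega_n$ of probability $1-O(1/n)$ on which the following hold.*

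*(a) Every interval with $|I|\ge n^{-4}$ satisfies*

$$
\mathrm{dev}(N(I),n|I|f_I)\le C\log n,\qquad\Big|\sum_{x_i\in I}\log\frac{f_0(x_i)}{f_I}-nK(I)\Big|\le\frac{nK(I)}2+C\log n .
$$

*(b) All grid cells have width between $n^{-4}$ and a deterministic $\omega_n=n^{-1+o(1)}$.*

*(c) If a cut into $I',I''$ has gain $g$, and $\ell=\min(|I'|,|I''|)$ and $\Delta=|f_{I'}-f_{I''}|$, then*

$$
g+\log n\asymp n\ell\Delta^2+\log n .
$$

**Proof.** For endpoints that are multiples of $n^{-10}$, part (a) follows from the Chernoff and Bernstein inequalities and a union bound. With probability $1-O(n^{-2})$, the observations and the points $0,1$ are at least $n^{-4}$ apart. Any interval can then be rounded to this lattice without changing the observations in it. The quantities in (a) change by $o(1)$, which proves (a). Part (b) follows from this separation, (a) and condition (i).

For (c), use

$$
g=\min_{\lambda\ge0}\big\{\mathrm{dev}(N(I'),n\lambda|I'|)+\mathrm{dev}(N(I''),n\lambda|I''|)\big\}.
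$$

The square-root bound on $\mathrm{dev}$, the triangle inequality and (a) give $n\ell\Delta^2\le C(g+\log n)$. For the converse, let $I'$ be the shorter piece and take $\lambda=f_{I''}$. Then apply (a) and the identity

$$
\mathrm{dev}(N,\lambda_2)=\mathrm{dev}(N,\lambda_1)+(N-\lambda_1)\log(\lambda_1/\lambda_2)+\mathrm{dev}(\lambda_1,\lambda_2).\qquad\square
$$

**Lemma A.9.** *Assume (i)–(iii), and let $\delta_n\ge(\log n/n)^{2\alpha/(2\alpha+1)}$. Let $\mathcal Q\subseteq\mathcal T_n$ depend on the data in any way. Suppose that on $\Omega_n$ some partition with $k$ bins and endpoints in $\mathcal Q$ has $K(\mathcal I)+k\log(n)/n\le\delta_n$. Then $\mathbb E\,d_H^2(f_0,\widehat f_{\mathcal Q})\le C\delta_n$.*

**Proof.** Put $V(\mathcal I)=p_n(\mathcal I)p(\boldsymbol x\mid\mathcal I)/\prod_if_0(x_i)$. On $\Omega_n$, Stirling's formula gives

$$
\log V(\mathcal I)=\sum_j\Big\{\mathrm{dev}(N_j,n|I_j|f_{I_j})-\sum_{x_i\in I_j}\log\frac{f_0(x_i)}{f_{I_j}}\Big\}+O(k\log n).
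$$

Hence

$$
-2nK(\mathcal I)-Ck\log n\le\log V(\mathcal I)\le-nK(\mathcal I)/2+Ck\log n.\tag{8}
$$

In particular, $V(\widehat{\mathcal I})\ge e^{-Cn\delta_n}$.

Let $V_k$ be the sum of $V(\mathcal I)$ over all partitions with $k$ bins and endpoints in $\mathcal T_n$. For a deterministic grid, $\mathbb EV_k=p_n(k)$.

For a quantile grid and $k\ge2$, enlarge the sum to all choices of $k-1$ observations as cuts $t_1<\dots<t_{k-1}$, with bin widths at least $n^{-4}$. There are at most $n^{k-1}$ ordered choices of labels. Integrating out the other observations leaves the marginal density

$$
\mathbb E(\theta_1\cdots\theta_{k-1})\prod_{j<k}|I_j|^{-1}\le(k-1)^{-(k-1)}\prod_{j<k}|I_j|^{-1}.
$$

The integral of the last product over the cuts is at most $(4\log n)^{k-1}$. Since $\binom{k_n-1}{k-1}\ge\{(k_n-1)/(k-1)\}^{k-1}$,

$$
\mathbb E(V_k;\Omega_n)\le p_n(k)\Big(\frac{4n\log n}{k_n-1}\Big)^{k-1}=p_n(k)\,n^{o(1)k}.
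$$

Let $k_*=An\delta_n/\log n$ with $A\ge1$, so that $k_*\ge n^{1/4}$ for large $n$. For both kinds of grid, (ii) gives $\sum_{k\ge k_*}\mathbb E(V_k;\Omega_n)\le e^{-ck_*\log n}$. Take $A$ large. By Markov's inequality, $\widehat{\mathcal I}$ has fewer than $k_*$ bins outside an event of probability $O(1/n)$.

Then (8) gives $K(\widehat{\mathcal I})\le C\delta_n$, which bounds the squared Hellinger distance from $f_0$ to its binwise average. By Lemma A.8(a), the squared distance from that average to the maximum likelihood histogram is at most $Ck_*\log(n)/n$. The latter histogram is within $2a/n\le2\Sigma k_*/n$ of $\widehat f_{\mathcal Q}$ in $L_1$, and hence in $d_H^2$. The exceptional events contribute $O(1/n)$ to the risk. $\square$

**Proof of Theorem 1.** Work on $\Omega_n$, and put $\zeta=A\zeta_n$ for a large constant $A$. We may assume that $\zeta\le1$.

We first show that a best cut with gain at least $n\zeta$ produces two pieces of length at least $c\zeta^{1/(2\alpha+1)}$, where $c$ does not depend on $A$. Let $I'$ be the shorter piece. By Lemma A.8(c), $\ell\Delta^2\ge c\zeta$. By Lemma A.8(a), the empirical density $N(I)/(n|I|)$ of any interval of length at least $\ell$ is then within $C\Delta/\sqrt A$ of $f_I$.

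Let $p',p''$ be the empirical densities of $I',I''$. Let $E\subseteq I''$ be a grid interval adjacent to the cut, with $\ell\le|E|\le\ell+\omega_n$. The contribution of a bin to the maximized log-likelihood is $N(I)+\max_p\{N(I)\log p-n|I|p\}$. Moving the cut across $E$ while keeping the levels $p',p''$ cannot improve on the best cut, so

$$
N(E)\log(p'/p'')\le n|E|(p'-p'').
$$

The logarithmic mean of $p'$ and $p''$ therefore lies between $p'$ and the empirical density of $E$. For large $A$ we have $p',p''\in[1/4,3]$ and $|p'-p''|\ge\Delta/2$, so this mean is at distance at least $c\Delta$ from $p'$. It follows that

$$
c\Delta\le|f_{I'}-f_E|\le C_0(2\ell+\omega_n)^\alpha .
$$

Hence $\zeta\le C(\ell+\omega_n)^{2\alpha+1}$. Since $\omega_n^{2\alpha+1}=o(1/n)$, the assertion follows.

As long as all cuts made have gain at least $n\zeta$, there are thus at most $C\zeta^{-1/(2\alpha+1)}$ bins. For large $A$ this is less than $q_n$. So the search passes through a partition $\mathcal I$ with $k\le C\zeta^{-1/(2\alpha+1)}$ bins, all of gain less than $n\zeta$.

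For one of its bins $I=(u,v]$, put $\Psi(t)=\int_u^t(f_0-f_I)$. At an interior grid point,

$$
|\Psi(t)|=|I'||I''|\Delta/|I|\le\ell\Delta.\tag{9}
$$

Lemma A.8(b) and (c) now give $|\Psi|\le C\sqrt\zeta$ throughout $I$. Put $\beta=\zeta^{1/(2\alpha+2)}$. If $|I|\ge\beta$, averaging over a subinterval of length $\beta$ containing $x$ gives

$$
|f_0(x)-f_I|\le C_0\beta^\alpha+C\sqrt\zeta/\beta\le C\beta^\alpha .
$$

For shorter bins the same bound is immediate. Thus $K(\mathcal I)+k\log(n)/n\le C\zeta^{\alpha/(\alpha+1)}$, and Lemma A.9 gives the first bound.

For the second bound, let $k=\min\{q_n,\lceil(n/\log n)^{1/(2\alpha+1)}\rceil\}$, and keep every $\lceil q_n/k\rceil$th added point. This gives at most $k$ bins, each of width $O(1/k)$ on $\Omega_n$. Hence $K(\mathcal I)\le Ck^{-2\alpha}$, and Lemma A.9 applies again. $\square$

### A.3 Small budgets

**Proof of Theorem 2.** Let $\varepsilon\le1/8$ be a small constant, and put $b=1/(4\lceil q_n/\varepsilon\rceil)$. If the constant in the theorem is small enough, then $\log n\le\varepsilon nb^{2\alpha+1}$. Let $\beta$ be the largest number with $1/(4\beta)\in\mathbb N$ and $\beta^{2\alpha+2}\le\varepsilon b^{2\alpha+1}$. Take

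$$
f_n=1+\varphi_{[0,1/4],b}+\varphi_{[1/2,3/4],\beta},\qquad\Phi(t)=\int_0^t(f_n-1).
$$

We show that on $\Omega_n$ no cut is made to the right of $3/8$.

The first such cut $t$ would split a bin $(u,1]$ with $u\le3/8$. If $\Phi(u)$ or $\Phi(t)$ is nonzero, then $t-u\ge1/8$. If $\Phi(t)$ is nonzero, then also $1-t\ge1/4$. Therefore

$$
\ell\Delta^2\le\frac{2\{\Phi(t)-\Phi(u)\}^2}{t-u}+\frac{2\Phi(t)^2}{1-t}\le C\big(b^{2\alpha+2}+\beta^{2\alpha+2}\big).
$$

By Lemma A.8(c), this cut has gain at most $C\varepsilon nb^{2\alpha+1}$.

At that moment there are fewer than $q_n$ bins. So some bin $I=(u',v']$ satisfies $(u',u'+8b]\subseteq I\cap[0,1/4]$. On this stretch, $\Psi(t)=\int_{u'}^t(f_n-f_I)$ is an affine function plus a cosine of period $b$ and amplitude $\kappa b^{1+\alpha}/(2\pi)$. A second difference with step $b/2$ shows that $|\Psi|\ge cb^{1+\alpha}$ somewhere in $[u',u'+2b]$. Since $\omega_n=o(b^{1+\alpha})$, the same holds at a grid point in $(u',u'+3b]$.

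By (9), the cut at this point has $\ell\Delta^2\ge\Psi^2/\ell\ge cb^{2\alpha+1}$. Its gain is thus at least $(c-C\varepsilon)nb^{2\alpha+1}$. For small $\varepsilon$, this contradicts the greedy choice of $t$.

Hence $[1/2,3/4]$ is never cut, and (1) gives $\mathrm{Err}(f_n,\mathcal Q_n)\ge c\beta^{2\alpha}\ge c\,q_n^{-\alpha(2\alpha+1)/(\alpha+1)}$. $\square$
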